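# How many pseudoscalars does a geometric model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reflection invariant model cannot tell a point cloud from its mirror image. We ask how many pseudoscalar features, which change sign under reflection, must be appended to it to obtain a model that is bi-Lipschitz for the orientation preserving Procrustes Matching metric. We show that this is exactly the number of continuous pseudoscalars needed to detect chirality. For $n$ unordered points in the plane the answer is $(3/2+o(1))n$, three quarters of what a dimension count suggests. In dimension $d$ we prove the lower bound $(1-2^{-d})dn-O_d(\log n)$. In particular, for $d=3$ the answer lies between $21n/8-O(\log n)$ and $3n-6$.

## 1 Introduction

Neural networks for point clouds are usually invariant to permutations and rigid motions. The designer must also decide whether reflections count as symmetries. Models built from distances identify a molecule with its mirror image, although the two can behave differently. The standard remedy is to add *pseudoscalars*, such as sums of weighted determinants.

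Sverdlov, Rosen and Dym [22] study bi-Lipschitz models for both choices: the group $\mathcal G_\pm$, which contains reflections, and the group $\mathcal G_+$, which does not. In their appendix they convert a $\mathcal G_+$ bi-Lipschitz model into a $\mathcal G_\pm$ bi-Lipschitz model by symmetrization.

This paper asks for the cost of the opposite conversion. How many pseudoscalars restore the lost information, and do we need more of them to restore it stably? Only one bit is lost for each cloud, but the number of continuous features needed turns out to be linear in the number of points.

### 1.1 Main Results

Let $\kappa(n,d)$ be the least number of continuous pseudoscalars with no common zero among the chiral clouds of $n$ unordered points in $\mathbb R^d$.

We first show that stability requires no extra features (Theorem 2.2). Every continuous complete model needs $\kappa(n,d)$ pseudoscalars. The same number suffices to turn any $\mathcal G_\pm$ bi-Lipschitz model into a $\mathcal G_+$ bi-Lipschitz model.

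Next, for $n>d\ge2$ we prove (Theorem 3.1)
$$(1-2^{-d})\,dn-O_d(\log n)\ \le\ \kappa(n,d)\ \le\ dn-\binom{d+1}{2}.$$
The upper bound is a dimension count. The lower bound comes from a Borsuk–Ulam theorem for products of spheres, which we prove using Morava $E$-theory.

Finally, we show that in the plane the lower bound is asymptotically sharp (Theorem 4.1):
$$\kappa(n,2)=\tfrac32n+o(n).$$
The saving over the dimension count comes from the nilpotence theorem of stable homotopy theory, and the resulting features are not explicit. The proof also covers clouds with several species of points. Each species with an odd number of points then costs half a pseudoscalar more.

For $d\ge3$ we do not determine the leading constant. Our bounds differ by a factor of $8/7$ when $d=3$.

### 1.2 Related work

Chemists have long known that one continuous pseudoscalar is generally insufficient, because a chiral object can often be deformed into its mirror image through chiral objects [23]. Harris, Kamien and Lubensky [15] therefore use an infinite sequence of chiral parameters. The closest work is that of Lester [18], who studies vectors of continuous pseudoscalars that vanish on no chiral object, and shows that several components can be necessary. Such vectors are constructed for small particle collisions in [19]. We know of no earlier determination of the growth of $\kappa$. The degree of separating invariants for point clouds, rather than their number, is studied in [17].

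The usual Borsuk–Ulam theorems for products of spheres rely on mod 2 obstructions [14, 21]. The Euler classes we need involve even binomial coefficients, which these obstructions do not see. Retaining such coefficients through a complex oriented theory is the method of Astey [1] and Davis [6], and the case $k=2$, $N'=0$ of Theorem 3.2 follows from their work on axial maps and immersions. Our upper bound combines the splitting principle with the Hopkins–Smith form of the nilpotence theorem [7, 20].

### 1.3 Definitions

We remove translations by working in the space $V\subset\mathbb R^{d\times n}$ of centered clouds. The remaining symmetry groups are $G=O(d)\times S_n$ and $G_+=SO(d)\times S_n$. The two Procrustes Matching metrics are
$$d_\pm(X,Y)=\min_{g\in G}\|X-gY\|_F,\qquad d_+(X,Y)=\min_{g\in G_+}\|X-gY\|_F .$$
An invariant model is *complete* if it separates orbits. It is *bi-Lipschitz* if distances between its outputs are within constant factors of the relevant metric. These constants may depend on $n$ and $d$.

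For $g=(R,\tau)$ put $\det g=\det R$, and let $\bar X$ denote the image of $X$ under a fixed reflection.

**Definition 1.1 (Chirality).** A cloud is *chiral* if no $g$ with $\det g=-1$ fixes it. Equivalently, the following quantity is positive:
$$\delta(X)=\min_{\det g=-1}\|X-gX\|_F=d_+(X,\bar X).$$

**Definition 1.2 (Detector).** A *pseudoscalar map* is a continuous $P:V\to\mathbb R^m$ with $P(gX)=\det(g)P(X)$. It is a *detector* if it is nonzero on every chiral cloud. The least $m$ for which a detector exists is $\kappa(n,d)$.

We use the same terms for other spaces on which $G$ or $O(d)$ acts.

## 2 Pseudoscalars and bi-Lipschitzness

We start by restating the problem in terms of vector bundles. Let $W$ be an orthogonal representation of $G$, let $U$ be the chiral part of its unit sphere, and put $Q=U/G$. The space $Q$ is semialgebraic. The double cover $U/G_+\to Q$ defines a real line bundle $L$.

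**Lemma 2.1.** *A detector $W\to\mathbb R^m$ exists if and only if $mL=L^{\oplus m}$ has a nowhere zero section. In particular, one exists if $m>\dim Q$.*

*Proof.* Sections of $mL$ are the pseudoscalar maps on $U$. Given a nowhere zero one, normalize it to unit length, multiply it by $\delta$, extend it by zero to the sphere, and then extend homogeneously. Conversely, a detector restricts to a nowhere zero section. The last assertion is elementary obstruction theory. ∎

The next theorem shows that $\kappa$ answers our question about models.

**Theorem 2.2.**

1. *If $F$ is a continuous, complete $G_+$ invariant model, then the vectors $F(X)-F(\bar X)$ span a space of dimension at least $\kappa(n,d)$.*
2. *There is a pseudoscalar map $P$ with $\kappa(n,d)$ coordinates such that $(f,P)$ is bi-Lipschitz for $d_+$ whenever $f$ is bi-Lipschitz for $d_\pm$.*

Such models $f$ exist in every dimension. For example, compose Derksen's map $X\mapsto\sqrt{X^TX}$ [8] with a bi-Lipschitz invariant for the finite group $S_n$ [4, 13].

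*Proof.* Part 1 holds because $F(X)-F(\bar X)$ is a detector.

For part 2, apply Proposition A.1 of the appendix to the unit sphere of $V$ and extend homogeneously. This gives a $C$-Lipschitz detector $P$ with $\kappa(n,d)$ coordinates and $\|P\|\ge c\delta$, for some $c,C>0$. Since $d_\pm\le d_+$, the model $(f,P)$ is upper Lipschitz.

If $d_\pm(X,Y)=d_+(X,Y)$, then $f$ supplies the lower bound. Otherwise $d_\pm(X,Y)=d_+(X,\bar Y)$, and
$$d_+(X,Y)\le d_\pm(X,Y)+\delta(Y),$$
$$2c\,\delta(Y)\le\|P(Y)-P(\bar Y)\|\le\|P(Y)-P(X)\|+C\,d_\pm(X,Y).$$
Since $f$ controls $d_\pm$, the pair $(f,P)$ controls $d_+$. ∎

## 3 A lower bound in every dimension

In this section we find an obstruction among the small perturbations of a cloud with $d$ perpendicular mirrors.

**Theorem 3.1.** *For $n>d\ge2$,*
$$(1-2^{-d})\,dn-O_d(\log n)\le\kappa(n,d)\le dn-\binom{d+1}2 .$$

We deduce this from a Borsuk–Ulam theorem. Let $K=(\mathbb Z/2)^k$ with $k\ge2$. Choose a basis $\chi_1,\dots,\chi_k$ of its character group, and put $\Lambda_j=\langle\chi_1,\dots,\chi_j\rangle$. Let $W_j$ be the complex representation containing each character of $\Lambda_j\setminus\Lambda_{j-1}$ with multiplicity $N\ge2$, except that $\chi_k$ has multiplicity $N'\ge0$. Set
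$$\Sigma=S(W_1)\times\dots\times S(W_k).$$
The action of $K$ on $\Sigma$ is free: if $j$ is the first index with $\chi_j(g)=-1$, then $g$ acts on $W_j$ as $-1$.

**Theorem 3.2.** *If $P:\Sigma\to\mathbb R^m\setminus\{0\}$ is continuous and $P(gx)=\chi_k(g)P(x)$, then*
$$m\ge 2(2^k-2)N+2N'-O_k(\log N).$$

*Proof of Theorem 3.1.* The upper bound follows from Lemma 2.1, since $\dim Q=dn-\binom{d+1}2-1$.

For the lower bound, write $n=2^dp+s$ with $0\le s<2^d$, and assume $p\geq1$. Let $K\subset O(d)$ be the group of diagonal sign matrices. Form $X_0$ from the $K$-orbits of $p$ distinct points in the open positive orthant, together with $s$ points at the origin. Rescale the axes so that the diagonal matrix $X_0X_0^T$ has distinct entries. Every symmetry of $X_0$ commutes with this matrix, so the stabilizer of $X_0$ in $G$ is a copy of $K\times S_s$.

The perturbations of the $2^dp$ nonzero points form the $K$-representation
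$$\mathbb R^d\otimes\mathbb R[K]^p\cong\mathbb R[K]^{dp}.$$
Let $W$ be its subrepresentation orthogonal to the infinitesimal translations and rotations of $X_0$. Each character occurs in $W$ at least $dp-\binom{d+1}2$ times. Thus $W$ contains a copy of $\Sigma$ with $k=d$, $\chi_d=\det$ and $2N=2N'=dp-O_d(1)$.

By the slice theorem [2], for small $Y\in W$ the stabilizer of $X_0+Y$ lies in that of $X_0$. Since $K$ acts freely on $\Sigma$, all clouds in $X_0+\epsilon\Sigma$ are chiral for small $\epsilon>0$. Restricting a detector to them and applying Theorem 3.2 gives $m\ge(2^d-1)dp-O_d(\log n)$. ∎

### 3.1 Proof of the Borsuk–Ulam theorem

We turn the existence of $P$ into an ideal membership in a regular local ring, and then refute that membership. We may assume that $N$ is large in terms of $k$.

**Step 1: The ring.** Let $E$ be Morava $E$-theory of height $k$ with residue field $\mathbb F=\overline{\mathbb F}_2$, and let $F$ be its formal group law. We use two standard facts.

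- The cohomology $E^*(BK)$ is even, and $A=E^0(BK)=E^0[[x_1,\dots,x_k]]/([2](x_1),\dots,[2](x_k))$ [16]. The Euler classes of the characters satisfy $e_{\chi_j}=x_j$ and $e_{\chi\chi'}=e_\chi+_Fe_{\chi'}$.
- Let $g(T)$ be the Weierstrass polynomial of $[2](T)$, which has degree $2^k$. Let $D$ be the quotient of $A$ obtained by imposing $g(T)=\prod_\chi(T-e_\chi)$. Then $D$ is a complete regular local ring with regular parameters $x_1,\dots,x_k$ [9, Proposition 4.3].

A bar will denote the initial form of an element in $\operatorname{gr}D=\mathbb F[\bar x_1,\dots,\bar x_k]$. The forms $\bar e_\chi$ with $\chi\neq1$ are the distinct nonzero linear forms over $\mathbb F_2$.

Put $\Delta=\prod_{\chi\ne1}e_\chi$. Comparing linear coefficients in the relation defining $D$ gives
$$2=\text{unit}\cdot\Delta\quad\text{in }D.\tag{1}$$
Each difference $e_\chi-e_{\chi'}$ is a unit multiple of $e_{\chi\chi'}$. So over $A[1/\Delta]$ the roots $e_\chi$ of $g$ have invertible differences, and the defining relation already holds. Since $A$ is Noetherian, a power of $\Delta$ kills the kernel of $A\to D$.

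**Step 2: An ideal membership.** Define
$$w=x_k,\qquad f_j=\prod_{\chi\in\Lambda_{j-1}}e_{\chi\chi_j},\qquad y_j=\prod_{\chi\in\Lambda_{j-1}}e_{\chi\chi_k}.$$
Then $y_1=w$, $y_k=f_k$ and $\Delta=f_1\cdots f_k$. The Euler classes $\phi_j$ of the $W_j$ satisfy
$$\phi_j=f_j^N\quad(j<k),\qquad w^N\phi_k=y_k^Nw^{N'}.$$
Modulo $\bar x_1,\dots,\bar x_{j-1}$, both $\bar f_j$ and $\bar\phi_j$ are positive powers of $\bar x_j$. Hence $(\phi_1,\dots,\phi_k)$ and $(f_1,\dots,f_{k-1},w)$ are regular sequences in $D$, and their initial forms are regular sequences in $\operatorname{gr}D$.

Let $H_j$ be the Borel $E$-cohomology of $S(W_1)\times\dots\times S(W_j)$, graded modulo 2, so that $H_0=A$. The Gysin sequence gives
$$0\to H_{j-1}/\phi_jH_{j-1}\to H_j\to\ker(\phi_j|H_{j-1})\to0 .$$
Call a family of $A$-modules indexed by $(N,N')$ *negligible* if a single power of $\Delta$ kills all its members. Negligible families form a Serre subcategory, and modulo this subcategory $A\cong D$.

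By induction, $A/(\phi_1,\dots,\phi_j)\to H_j$ is an isomorphism modulo negligible families. Indeed, $\phi_j$ is injective on $D/(\phi_1,\dots,\phi_{j-1})$, so the last term of the Gysin sequence is negligible.

Put $c=\lceil m/2\rceil$. The map $P$ gives a nowhere zero section of $c$ copies of the complex line bundle of $\chi_k$, so $w^c=0$ in $H_k$. Therefore $\Delta^Cw^c\in(\phi_1,\dots,\phi_k)$, where $C$ depends only on $k$. Multiplying by $w^N$ gives
$$\Delta^Cw^{c+N}\in(f_1^N,\dots,f_{k-1}^N,\ y_k^Nw^{N'})\subset D.\tag{2}$$

**Step 3: An expansion.** We claim that for $j<k$,
$$y_{j+1}=\text{unit}\cdot y_j(y_j-f_j).\tag{3}$$
The series $\prod_{\chi\in\Lambda_{j-1}}(T+_Fe_\chi)-f_j$ has Weierstrass degree $2^{j-1}$. It vanishes at the $2^{j-1}$ distinct elements $e_{\chi\chi_j}$ of the domain $D$. It is therefore a unit times $\prod_{\chi\in\Lambda_{j-1}}(T-e_{\chi\chi_j})$. Substituting $T=w$ proves (3).

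Now choose parameters
$$\lambda=C+k\lceil\log_2(2^kN)\rceil,\qquad r=2^k\lambda,\qquad\mu=2^kr.$$
Let $q$ be the least power of two exceeding $3^k\mu$, and let $h$ be the largest multiple of $q$ with $h+q\le N$. Thus $h=N-O_k(\log N)$.

The ring $B=D/(f_1^{h+r},\dots,f_{k-1}^{h+r})$ embeds in $B[1/w]$. There $f_1,\dots,f_{k-1}$ are nilpotent, so (3) shows that every $y_j$ is invertible. It also gives
$$y_{j+1}^{-M}=\text{unit}\cdot\sum_{b=0}^{h+r-1}\binom{M-1+b}{b}f_j^b\,y_j^{-2M-b}.$$
For $b\in\{0,\dots,h+r-1\}^{k-1}$, put $M_k=h+\mu$ and $M_j=2M_{j+1}+b_j$. Iterating the last formula yields
$$y_k^{-(h+\mu)}=\sum_b\varepsilon_b\,\Gamma_b\,f^b\,w^{-M_1(b)},\qquad\Gamma_b=\prod_{j<k}\binom{M_{j+1}-1+b_j}{b_j},\tag{4}$$
where $f^b=\prod_{j<k} f_j^{b_j}$ and each $\varepsilon_b$ is a unit of $D$.

Set $b^*=(h,\dots,h)$ and $c^*=M_1(b^*)-r$, so that $c^*\ge(2^k-1)h$. We will prove
$$\Delta^Cw^{c^*}y_k^{-(h+\mu)}\notin B.\tag{5}$$
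This implies the theorem. If $c+N\le c^*+N'$, we could raise the exponent in (2) to $c^*+N'$, pass to $B$, and cancel $w^{N'}$, contradicting (5). Hence $c>(2^k-1)h+N'-N$, as required.

**Step 4: Divisibility of the coefficients.** In (5), the terms of (4) with $M_1(b)\le c^*$ contribute elements of $B$, so we discard them. Every remaining index has the form $b=b^*+\beta$ with
$$\beta_j<r,\qquad\sum_j2^{j-1}\beta_j>-r.$$
These inequalities give $|\beta_j|<\mu/2$. By downward induction,
$$M_j=(2^{k-j+1}-1)h+\mu_j,\qquad\mu\le\mu_j\le3^{k-j}\mu.$$

Write the $j$-th factor of $\Gamma_b$ as $\binom{u+v}{v}$, where
$$u=u_0+\alpha,\qquad u_0=(2^{k-j}-1)h,\qquad \alpha=\mu_{j+1}-1,\qquad v=h+\beta_j.$$
Here $q$ divides $u_0$ and $h$, while $\alpha$ and $\alpha+\beta_j$ lie in $[0,q)$. By Legendre's formula, the 2-adic valuation of this factor is
$$\sum_{t\ge1}\left(\left\lfloor\frac{u+v}{2^t}\right\rfloor-\left\lfloor\frac u{2^t}\right\rfloor-\left\lfloor\frac v{2^t}\right\rfloor\right).$$
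Compare this with the corresponding sum $\nu_j$ for $\binom{u_0+h}{h}$.

- For $2^t<q$, the summand of $\nu_j$ is zero. Our summand is nonnegative, and is zero if $\beta_j=0$.
- For $2^t\ge q$, the first two floors agree with those in $\nu_j$. The third agrees if $\beta_j\ge0$. If $\beta_j<0$ it can only decrease, and it does decrease at $2^t=q$.

Put $\nu=\sum_j\nu_j$. We conclude that $2^\nu$ divides every remaining $\Gamma_b$. The quotient $\Gamma_b/2^\nu$ is odd for $b=b^*$, and it can be odd only when $b\ge b^*$ coordinatewise. Also $\nu_j\le\log_2(2^kN)$, so $s:=C+\nu\le\lambda$.

**Step 5: Initial forms.** Suppose that (5) fails. Multiply by a large power $w^I$, and use (1) to replace $2^\nu$ by $\Delta^\nu$. We obtain
$$z:=\Delta^s\sum_b\varepsilon_b\frac{\Gamma_b}{2^\nu}f^bw^{I+c^*-M_1(b)}\ \in\ J:=(f_1^{h+r},\dots,f_{k-1}^{h+r},w^I),$$
where the sum runs over the remaining indices. Since $f_j$ has order $2^{j-1}$, all the products $f^bw^{I+c^*-M_1(b)}$ have the same order. Their initial forms are distinct monomials in the polynomial ring $S=\mathbb F[\bar f_1,\dots,\bar f_{k-1},\bar w]$. So exactly the terms with odd $\Gamma_b/2^\nu$ contribute to $\bar z$.

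By (3), $\bar y_k$ belongs to $S$, and modulo $\bar f_1,\dots,\bar f_{k-1}$ it is a nonzero scalar multiple of $\bar w^{2^{k-1}}$. Together with Step 4, this shows that $\bar z\in S$ has a nonzero coefficient at
$$(\bar f_1\cdots\bar f_{k-1})^{h+s}\;\bar w^{\,I-r+2^{k-1}s}.$$
Since $2^{k-1}s<r$, it follows that $\bar z\notin(\bar f_1^{h+r},\dots,\bar f_{k-1}^{h+r},\bar w^I)S$.

The ring $\operatorname{gr}D$ is free over $S$, so $\bar z$ also lies outside the ideal that these elements generate in $\operatorname{gr}D$. They form a regular sequence, so that ideal is the initial ideal of $J$. This contradicts $z\in J$ and proves (5). ∎

## 4 The planar case

We now show that in the plane this obstruction accounts for the whole leading term. We allow several species of points, of sizes $n_1,\dots,n_s$ summing to $n$. This means replacing $S_n$ by $S_{n_1}\times\dots\times S_{n_s}$ in the definitions.

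**Theorem 4.1.** *Let $d=2$, suppose that some $n_i\ge2$, and let $\omega$ be the number of odd $n_i$. The least number of coordinates of a detector is*
$$\frac{3n+\omega}{2}+o(n),$$
*uniformly in $n_1,\dots,n_s$. In particular, $\kappa(n,2)=(3/2+o(1))n$.*

For the upper bound we first construct a small detector that is allowed to use auxiliary variables, which supply a pair of axes. We then show that these variables can be removed.

### 4.1 Stable Euler classes

A real vector bundle $\xi$ over a finite complex $B$ has a stable cohomotopy Euler class $\gamma(\xi)\in\pi^0(B^{-\xi})$, where $B^{-\xi}$ is the Thom spectrum. This class is natural and multiplicative, and it vanishes if $\xi$ has a nowhere zero section. We use two published results.

**(E)** If $\xi$ has rank $m$, $\dim B<2(m-1)$ and $\gamma(\xi)=0$, then $\xi$ has a nowhere zero section [5, Part II, §4].

**(N)** There is a function $\varphi(r)=o(r)$ with the following property. For every connective 2-local spectrum $X$ and every $i\le r$, each element of $\pi_iX$ of $MU_{(2)}$-Adams filtration at least $\varphi(r)$ is zero. This form of the nilpotence theorem [7] is due to Hopkins and Smith; see [20, §3] and [3, Appendix B].

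**Lemma 4.2.** *Let $\dim B\le r$. Suppose that the sphere bundle of $\xi$ is the projectivization of a complex vector bundle of rank two. Then $\gamma(\ell\xi)=0$ after localization at 2, for every $\ell\ge\varphi(r)$.*

*Proof.* Work 2-locally. The class $\gamma(\xi)$ vanishes after pullback to $S(\xi)$. Up to suspension, $B^{-\xi}$ is the Thom space of a complementary bundle. By the projective bundle theorem for its disc and sphere bundle pair, this pullback is injective in $MU$-cohomology.

Thus $\gamma(\xi):B^{-\xi}\to\mathbb S$ factors through the fiber $\mathcal I$ of $\mathbb S\to MU$, and $\gamma(\ell\xi)$ factors through $\mathcal I^{\wedge\ell}$. It therefore has Adams filtration at least $\ell$ as an element of $\pi_0X$, where $X$ is the Spanier–Whitehead dual of $B^{-\ell\xi}$. Since $\Sigma^rX$ is connective, (N) applies. ∎

### 4.2 Proof of Theorem 4.1

**Step 1: Linearization.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb C_j$ be the representation of $O(2)$ in which rotation by $\alpha$ acts as $e^{ij\alpha}$ and the standard reflection acts by conjugation. We call $j$ its weight.

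The elementary symmetric polynomials give an equivariant homeomorphism $\mathbb C^{n_i}/S_{n_i}\cong\mathbb C_1\oplus\dots\oplus\mathbb C_{n_i}$. Centering removes one copy of $\mathbb C_1$ overall. So we are looking for detectors on a representation $W=W^o\oplus W^e$ of $O(2)$ with
$$a=\frac{n+\omega}2-1\quad\text{and}\quad b=\frac{n-\omega}2$$
complex coordinates of odd and even weight, respectively. We must show that the answer is $2a+b+o(n)$.

**Step 2: The lower bound.** Take the vector with one coordinate of weight two equal to $1$ and all others zero. Its stabilizer is $K=\{\pm1\}^2$. The normal space to its orbit contains $b-1$ copies of $\det$, and $a$ copies of each of the other two nontrivial characters of $K$.

Apply the slice argument from Theorem 3.1 with $N=\lfloor a/2\rfloor$ and $N'=\lfloor(b-1)/2\rfloor$. Theorem 3.2 gives $m\ge2a+b-O(\log n)$.

**Step 3: A detector with auxiliary variables.** Put
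$$\ell=\max\{2,\lceil\varphi(6n)\rceil\},\qquad m=2a+b+5\ell.$$
The semialgebraic space $Q$ of Lemma 2.1 has dimension at most $2n-4$. It deformation retracts onto a compact semialgebraic subset, and it suffices to find a nowhere zero section of $mL$ there. From now on $Q$ denotes this subset, and $U$ denotes its preimage in $S(W)$. All pairs below are then compact and semialgebraic, hence triangulable.

Let $\xi=\mathbb C_2\oplus\det$, a real representation of dimension three. Define
$$U_0=\{v\in U:v^o=0\},\qquad U'=\{(v,\theta)\in U\times\xi^\ell:\|\theta\|=\|v^o\|\}.$$
We also regard $U_0$ as a subset of $U'$. We construct a nowhere zero pseudoscalar map $U'\to\mathbb R^m$.

Write $\theta=(\zeta,\tau)\in\mathbb C_2^\ell\times\det^\ell$. We identify a vector with the polynomial in a real variable that has its entries as coefficients. The first $3\ell$ pseudoscalars are $\tau$ and the coefficients of the Wronskian $\operatorname{Im}(\bar\zeta\zeta')$, padded with zeros. Let $Z$ be their common zero set. It is enough to define the remaining pseudoscalars on $Z$, since they can be extended by Tietze's theorem and averaging.

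On $Z$ the polynomials $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are linearly dependent, so we can rotate $(v,\zeta)$ to make $\zeta$ real. Outside $U_0$ we have $\zeta\ne0$, and this rotation is unique up to quarter turns. In the rotated frame, form three polynomials:

- $p_0$ lists the imaginary parts of the coordinates of weight $0\bmod4$;
- $p_2$ lists the imaginary parts of the coordinates of weight $2\bmod4$;
- $p$ lists the coordinates of weight $1\bmod4$ and the conjugates of those of weight $3\bmod4$.

A quarter turn sends $(\zeta,p_0,p_2,p)$ to $(-\zeta,p_0,-p_2,ip)$. Conjugation sends it to $(\zeta,-p_0,-p_2,\bar p)$.

By Lemma 2.1 there is a detector $P^e$ on $W^e$ with $2b\le2a+\ell$ coordinates. The transformation rules show that
$$\Big(\ \|\zeta\|\,p_0,\quad\zeta\,p_2,\quad\zeta\cdot\operatorname{Re}p\cdot\operatorname{Im}p+P^e(v^e)\ \Big)\tag{6}$$
is a well defined pseudoscalar map on $Z\setminus U_0$. It extends continuously to $U_0$ as $(0,0,P^e(v^e))$. It has at most $(b+\ell)+(2a+\ell)$ coordinates, so the total is at most $m$.

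On $U_0$ the vector $v^e$ is chiral, so (6) is nonzero. Suppose that (6) vanishes at a point outside $U_0$. Then $p_0=p_2=0$, so $v^e$ is real and $P^e(v^e)=0$. Hence $\operatorname{Re}p=0$ or $\operatorname{Im}p=0$, which means that $v^o$ is imaginary or real. Accordingly, $v$ is fixed by the reflection in the imaginary axis or in the real axis. This contradicts $v\in U$.

**Step 4: Removing the auxiliary variables away from $U_0$.** For an $O(2)$-pair $(Y,Y_0)$ over $U$, let $h^*(Y,Y_0)$ be the 2-local stable cohomotopy of the relative Thom spectrum
$$\big(Y/O(2),\,Y_0/O(2)\big)^{-mL}.$$
We claim that
$$h^*(U,U_0)\to h^*(U',U_0)\quad\text{is injective.}\tag{7}$$

Let $\mathcal E$ be the Stiefel manifold of orthonormal 2-frames in $\mathbb R^{2n}$. It is a free, $(2n-3)$-connected $O(2)$-space. The composite
$$h^*(U,U_0)\to h^*(U\times\mathcal E,U_0\times\mathcal E)\to h^*(U'\times\mathcal E,U_0\times\mathcal E)$$
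factors through the map in (7). It suffices to show that both arrows are injective.

*The first arrow.* Put $\hat Q=(U\times\mathcal E)/O(2)$. A point of $U\setminus U_0$ is chiral and has a nonzero coordinate of odd weight, so its stabilizer $H$ is cyclic of odd order. The corresponding fiber $\mathcal E/H$ of $\hat Q\to Q$ has no reduced mod 2 cohomology through degree $2n-3$.

By the Leray spectral sequence with compact supports, the map of quotient pairs is a mod 2 cohomology isomorphism through that degree. The cofiber of the map of Thom spectra is therefore 2-locally $(2n-3-m)$-connected. The target Thom spectrum has dimension at most $2n-4-m$, so its map to the cofiber is null. Thus the map of Thom spectra has a 2-local section, and the first arrow is injective.

*The second arrow.* The representation $\xi$ defines a vector bundle over $\hat Q$. The map $(v,\theta)\mapsto(v,\|v^o\|\theta)$ from $U\times S(\xi^\ell)$ to $U'$ is a homeomorphism away from $U_0$. So the second arrow can be identified with relative pullback to the sphere bundle $S(\ell\xi)$. By the Gysin sequence, its kernel consists of multiples of $\gamma(\ell\xi)$.

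Now $\xi$ is the representation of $O(2)$ on traceless Hermitian $2\times2$ matrices: the real symmetric ones form $\mathbb C_2$, and the imaginary ones form $\det$. Taking the positive eigenline identifies $S(\xi)$ with $\mathbb P(\mathbb R^2\otimes\mathbb C)$. Since $\dim\hat Q\le6n$, Lemma 4.2 gives $\gamma(\ell\xi)=0$ at the prime 2. This proves (7).

**Step 5: Conclusion.** Let $\gamma=\gamma(mL)\in h^0(U)$. By Step 3 it vanishes on $U'$, and hence on $U_0$. Lift it to $\tilde\gamma\in h^0(U,U_0)$. The image of $\tilde\gamma$ in $h^0(U',U_0)$ is the coboundary of some $\eta\in h^{-1}(U_0)$. By naturality and (7), $\tilde\gamma$ is itself the coboundary of $\eta$. Hence $\gamma(mL)$ vanishes 2-locally.

It also vanishes after inverting 2. Indeed, it pulls back to zero on the double cover that trivializes $L$, and pullback followed by transfer is multiplication by $2$ plus a nilpotent element of $\pi^0(Q)$.

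Thus $\gamma(mL)=0$. Since $\dim Q\le2n-4<2(m-1)$, fact (E) gives a nowhere zero section. Lemma 2.1 then gives a detector with $m=2a+b+o(n)$ coordinates. ∎

## References

1. L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math.*, 1980.
2. G. Bredon. *Introduction to Compact Transformation Groups*. 1972.
3. R. Burklund, J. Hahn, A. Senger. On the boundaries of highly connected, almost closed manifolds. *Acta Math.*, 2023.
4. J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2025.
5. M. Crabb, I. James. *Fibrewise Homotopy Theory*. 1998.
6. D. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.*, 1984.
7. E. Devinatz, M. Hopkins, J. Smith. Nilpotence and stable homotopy theory I. *Ann. of Math.*, 1988.
8. H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829.
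9. V. Drinfeld. Elliptic modules. *Math. USSR Sbornik*, 1974.
10. J. Duistermaat, J. Kolk. *Lie Groups*. 2000.
11. P. Albin, R. Melrose. Resolution of smooth group actions. *Contemp. Math.*, 2011.
12. K. Jänich. On the classification of $O(n)$-manifolds. *Math. Ann.*, 1968.
13. S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.
14. E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
15. A. Harris, R. Kamien, T. Lubensky. Molecular chirality and chiral parameters. *Rev. Mod. Phys.*, 1999.
16. M. Hopkins, N. Kuhn, D. Ravenel. Generalized group characters and complex oriented cohomology theories. *J. Amer. Math. Soc.*, 2000.
17. S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
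18. C. Lester. Chiral measurements. arXiv:2111.00623.
19. C. Lester, W. Haddadin, B. Gripaios. Lorentz and permutation invariants of particles III. arXiv:2008.05206.
20. A. Mathew. Examples of descent up to nilpotence. In *Geometric and Topological Aspects of the Representation Theory of Finite Groups*, 2018. arXiv:1701.01528.
21. E. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, 1996.
22. Y. Sverdlov, E. Rosen, N. Dym. Toward bilipshiz geometric models. arXiv:2511.11735.
23. N. Weinberg, K. Mislow. On chirality measures and chirality properties. *Can. J. Chem.*, 2000.

## Appendix A. From continuous detectors to stable detectors

Let $M$ be a closed manifold with a smooth $G$-action and an invariant Riemannian metric. Truncate distances at $1$, and put $\delta_M(x)=\min_{\det g=-1}\operatorname{dist}(x,gx)$. The following proof uses the standard resolution of a group action by blowing up its strata [10, 11, 12].

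**Proposition A.1.** *Suppose that the chiral part of $M$ admits a nowhere zero pseudoscalar map to $\mathbb R^m$. Then there is a Lipschitz pseudoscalar map $P:M\to\mathbb R^m$ with $\|P\|\ge c\,\delta_M$ for some $c>0$.*

*Proof.* We induct on the number of conjugacy classes of stabilizers of achiral points, which is finite. If there are none, approximate the given map by a smooth one and average over $G$ with the sign $\det$.

Otherwise, choose a maximal such class. The points with stabilizer in this class form a closed invariant submanifold $Z$. On components of $M$ contained in $Z$ we set $P=0$, and we discard those components.

Let $\beta:\hat M\to M$ be the spherical blow-up along $Z$. Near the boundary it is given by $\beta(z,u,t)=\exp_z(tu)$, where $u$ is a unit normal vector and $t\ge0$. The stabilizer of $(z,u,t)$ does not depend on $t$. Pushing inward along this collar therefore gives an equivariant map $\hat M\to M\setminus Z$ that preserves stabilizers.

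Consequently the double $M'$ of $\hat M$ satisfies the hypothesis with fewer classes. Let $P'$ be the map on $M'$ given by induction. With $\rho=\operatorname{dist}(\cdot,Z)$, define
$$P=\rho\cdot(P'\circ\beta^{-1})\ \text{ on }M\setminus Z,\qquad P=0\ \text{ on }Z.$$
Since $\|d\beta^{-1}\|=O(1/\rho)$ and $\|P\|=O(\rho)$, the map $P$ is Lipschitz. It remains to show that
$$\delta_M(x)=O(\rho(x)\,\epsilon),\qquad\text{where }\epsilon=\delta_{M'}(\beta^{-1}x).$$

Away from $Z$ this holds because $\beta$ is Lipschitz. Near $Z$, write $x=\exp_z(tu)$ with $t=\rho(x)$. Since $z$ is achiral, $\delta_M(x)\le2t$. So we may assume that $\epsilon$ is small.

Let $g$ attain the minimum defining $\epsilon$. Then $g$ moves $(z,u)$ by $O(\epsilon)$. The orbits in $Z$ are the fibers of a smooth bundle with compact base, so there is $g'\in G$ within $O(\epsilon)$ of the identity with $g'gz=z$. The element $g'g$ has determinant $-1$, fixes $z$, and moves $u$ by $O(\epsilon)$. It therefore moves $x$ by $O(t\epsilon)$, as required. ∎
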